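# A Short Proof of Kuno's Theorem on Multiplicative Programs with the 0-1 Knapsack Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuno's branch-and-bound algorithm minimizes a product of affine functions, with positive data and mutually exclusive variables, under a 0-1 knapsack constraint. It rests on his theorem that a certain nonconvex Lagrangian relaxation, with prescribed lower and upper bounds on each factor, can be solved with $O(n\log n)$ arithmetic operations and $O(n)$ logarithms. We prove this theorem by adding and subtracting one linear term. The proof needs no continuous relaxation, parametric value function or integrality argument. We also verify that the relaxation is at least as tight as the linear programming bound at the multiplier of the latter, and show that this can fail without the bounds on the factors.

**Key words:** Multiplicative programming, 0-1 knapsack problem, concave minimization, Lagrangian relaxation.

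## 1. Introduction

This note concerns the multiplicative program

$$
(\mathrm P)\quad\left|\begin{array}{ll}
\text{minimize} & \displaystyle\prod_{i=1}^m\Big(\sum_{j\in N_i}c_jx_j+d_i\Big)\\
\text{subject to} & \displaystyle\sum_{j\in N}a_jx_j\ge b,\qquad x_j\in\{0,1\},\quad j\in N,
\end{array}\right.
$$

where the data are positive integers and the nonempty sets $N_1,\dots,N_m$ partition $N=\{1,\dots,n\}$.

Kuno [6] solves (P) by branch and bound. His main result, Theorem 3.2 of [6], is that the Lagrangian relaxation used at each node can be solved to global optimality by sorting and scanning. To prove it, he splits the relaxation into $m$ blocks, relaxes each block to continuous variables, and treats the value of its factor as a parameter. He solves the resulting family of linear programs by Dantzig's rule [1], writes out the value function, and shows that it is piecewise concave. Finally he checks that the solutions at the break points are integral.

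Related problems have been studied in other settings. Shen, Coullard and Daskin [8] (see also [2]) use the same kind of scan to minimize a concave function of a nonnegative linear form plus a linear function over all 0-1 vectors. Hassin and Tamir [5] and Onn [7] maximize convex functions of a few linear forms over the bases of a matroid. These formulations do not include Kuno's two-sided bounds on the linear form. Such bounds need an argument of their own, since with arbitrary bounds even feasibility contains the subset sum problem.

We give a proof that stays with 0-1 solutions. Given any feasible solution of a block, we round its cost down and up to the nearest initial segments of the sorted list. After a linear term is moved from one part of the objective to the other, both segments minimize the linear part, and one of them is no worse in the concave part. The relaxation, its decomposition and the algorithm are Kuno's. Pricing items by a critical ratio is a classical device, going back to Dantzig [1] and Everett [3]. Our contribution is to apply that device directly to the nonlinear objective, which removes the whole parametric analysis.

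Section 2.1 defines the relaxation, and Section 3 proves the theorem from this definition alone. Section 2.2, which is not needed for that proof, verifies the accompanying lower bounds and corrects one inequality of [6]. All references to [6] are to the 1997 report.

## 2. Relaxations

At a node of the search, let $F_i\subseteq N_i$ be the possibly empty set of free indices in block $i$, and let $F=\bigcup_iF_i$. We absorb the fixed variables into $b$ and the $d_i$, and identify a 0-1 vector with its support $S\subseteq F$. Write

$$
a(S)=\sum_{j\in S}a_j,\qquad c(S)=\sum_{j\in S}c_j,\qquad y_i(S)=d_i+c(S\cap F_i).
$$

After taking logarithms, to base 2 throughout, the problem at the node is

$$
(\mathrm Q)\quad\left|\begin{array}{ll}
\text{minimize} & \sum_{i=1}^m\log y_i(S)\\
\text{subject to} & a(S)\ge b,\quad S\subseteq F.
\end{array}\right.
$$

As in [6], we assume $0<b\le a(F)$, since the node is otherwise trivial or infeasible. Let $w^*$ be the optimal value of (Q).

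### 2.1. Lagrangian relaxation

List each $F_i$ in nonincreasing order of $a_j/c_j$, breaking ties arbitrarily. A *prefix* of $F_i$ is an initial segment of this list, possibly empty. Put

$$
\underline b_i=\max\{0,\ b-a(F\setminus F_i)\},\qquad \overline b_i=\min\{b,\ a(F_i)\}.
$$

Let $L_i$ be the longest prefix with $a(L_i)\le\underline b_i$, and let $U_i$ be the shortest prefix with $a(U_i)\ge\overline b_i$. Since $\underline b_i\le\overline b_i$, we have $L_i\subseteq U_i$. Set

$$
l_i=d_i+c(L_i),\qquad u_i=d_i+c(U_i).
$$

For $\lambda\ge0$, Kuno's relaxation is

$$
(\mathrm L'(\lambda))\quad\left|\begin{array}{ll}
\text{minimize} & \sum_{i=1}^m\log y_i(S)+\lambda\,(b-a(S))\\
\text{subject to} & l_i\le y_i(S)\le u_i,\quad i=1,\dots,m;\quad S\subseteq F.
\end{array}\right.
$$

The display of this problem in [6] omits the constant $d_i$ from the lower constraint. We use the intended constraint, which appears just before that display and again in (3.2) of [6].

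Let $w'(\lambda)$ be the optimal value of $(\mathrm L'(\lambda))$, and let $w(\lambda)$ be the optimal value when the bounds on the $y_i(S)$ are dropped.

### 2.2. Comparing the lower bounds

**Lemma 2.1.** *For every $\lambda\ge0$, we have $w(\lambda)\le w'(\lambda)\le w^*$.*

*Proof:* The first inequality is immediate. For the second, let $S$ be optimal for (Q). Since $\lambda(b-a(S))\le0$, it suffices to show that $S_i=S\cap F_i$ satisfies $c(L_i)\le c(S_i)\le c(U_i)$.

The lower bound is trivial if $L_i=\emptyset$. Otherwise let $t$ be the last element of $L_i$, and let $r=c_t/a_t$. The numbers $c_j-ra_j$ are nonpositive on $L_i$ and nonnegative on $F_i\setminus L_i$. As $a(S_i)\ge\underline b_i\ge a(L_i)$, this gives

$$
c(S_i)-c(L_i)\ge r\,(a(S_i)-a(L_i))\ge0.
$$

If $c(S_i)>c(U_i)$, then $U_i\ne F_i$. Hence $\overline b_i\le a(U_i)<a(F_i)$, which forces $\overline b_i=b$. Replacing $S_i$ by $U_i$ then keeps $S$ feasible and lowers its value, a contradiction. □

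Kuno chooses $\lambda$ from a linear program built with the chords of Falk and Soland [4]. Let $f_i$ be the affine function that agrees with $\log$ at $l_i$ and $u_i$, or the tangent if $l_i=u_i$. For $j\in F_i$, let $\bar c_j$ be $c_j$ times the slope of $f_i$. Put $\bar d=\sum_if_i(d_i)$ and

$$
\bar w=\min\Big\{\bar d+\sum_{j\in F}\bar c_jx_j\ \Big|\ \sum_{j\in F}a_jx_j\ge b,\ \ 0\le x_j\le1\Big\}.
$$

Raise the variables from 0 to 1, one at a time in nondecreasing order of $\bar c_j/a_j$, and stop as soon as $\sum_ja_jx_j=b$. Call the resulting vector $\bar x$, and let $\bar\lambda$ be the ratio $\bar c_j/a_j$ of the last variable raised.

**Theorem 2.2.** *We have $\bar w\le w'(\bar\lambda)\le w^*$. The first inequality is strict if some optimal solution $S$ of $(\mathrm L'(\bar\lambda))$ has $l_i<y_i(S)<u_i$ for some $i$.*

*Proof:* Let $S$ be optimal for $(\mathrm L'(\bar\lambda))$, and put $e_j=\bar c_j-\bar\lambda a_j$. Then $\bar x_j=1$ if $e_j<0$, and $\bar x_j=0$ if $e_j>0$. Since $\log\ge f_i$ on $[l_i,u_i]$,

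$$
w'(\bar\lambda)\ \ge\ \bar d+\bar\lambda b+\sum_{j\in S}e_j\ \ge\ \bar d+\bar\lambda b+\sum_{j\in F}e_j\bar x_j\ =\ \bar d+\sum_{j\in F}\bar c_j\bar x_j\ \ge\ \bar w .
$$

Under the stated condition the first step is strict, because $\log>f_i$ on $(l_i,u_i)$. Lemma 2.1 gives the upper bound. □

Theorems 2.6 and 2.7 of [6] also assert that $\bar w\le w(\bar\lambda)$. This can fail, because a chord lies above the logarithm outside its interval. Take $m=1$, $F=\{1,2\}$, $a_1=a_2=2$ and $c_1=c_2=d_1=b=1$. Then $[l_1,u_1]=[1,2]$, $f_1(y)=y-1$ and $\bar w=\bar\lambda=1/2$. However, $S=F$ gives

$$
w(\bar\lambda)\le\log3-3/2<1/2.
$$

Kuno's algorithm uses only $\bar w$ and $w'(\bar\lambda)$, so this error does not affect it.

## 3. The algorithm

Apart from the constant $\lambda b$, problem $(\mathrm L'(\lambda))$ is the sum of $m$ independent problems

$$
\left|\begin{array}{ll}
\text{minimize} & g_i(S)=\log\,(d_i+c(S))-\lambda a(S)\\
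\text{subject to} & c(L_i)\le c(S)\le c(U_i),\quad S\subseteq F_i.
\end{array}\right.\tag{3.1}
$$

**Lemma 3.1.** *For every $\lambda\ge0$, some prefix $T$ with $L_i\subseteq T\subseteq U_i$ is optimal for (3.1).*

*Proof:* Let $S$ be optimal. If $S=\emptyset$, take $T=S$. Otherwise, let $T^-$ be the longest prefix with $c(T^-)\le c(S)$, let $T^+$ be the shortest prefix with $c(T^+)\ge c(S)$, and let $t$ be the last element of $T^+$. Then $L_i\subseteq T^-\subseteq T^+\subseteq U_i$, and $T^-$ and $T^+$ differ at most in $t$. With $\rho=\lambda a_t/c_t$, every $X\subseteq F_i$ satisfies

$$
g_i(X)=\Big[\log\,(d_i+c(X))-\rho\,c(X)\Big]+\sum_{j\in X}(\rho c_j-\lambda a_j).\tag{3.2}
$$

The numbers $\rho c_j-\lambda a_j$ are nonpositive before $t$, zero at $t$, and nonnegative after $t$. Hence **both** $T^-$ and $T^+$ minimize the sum in (3.2). The bracket is a concave function of $c(X)$, and $c(T^-)\le c(S)\le c(T^+)$. Hence the bracket is no larger at **one** of $T^-,T^+$ than at $S$. That prefix $T$ has $g_i(T)\le g_i(S)$. □

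**Theorem 3.2** (Kuno [6]). *For every $\lambda\ge0$, an optimal solution and the optimal value of $(\mathrm L'(\lambda))$ can be found with $O(n\log n)$ arithmetic operations, including comparisons, and $O(n)$ evaluations of the logarithm. If each $N_i$ is already sorted by $a_j/c_j$, then $O(n)$ arithmetic operations suffice.*

*Proof:* Sorting all the $N_i$ takes $O(n\log n)$ operations. In $O(n)$ further operations we delete the fixed indices, compute $a(T)$ and $c(T)$ for all prefixes by running sums, and locate every $L_i$ and $U_i$. For each $i$, choose a prefix $T_i$ that minimizes $g_i$ among those between $L_i$ and $U_i$. There are at most $n+m\le2n$ candidates in all, and each costs one logarithm and $O(1)$ operations. By Lemma 3.1, the set $\bigcup_iT_i$ is optimal, and

$$
w'(\lambda)=\lambda b+\sum_{i=1}^m g_i(T_i).\qquad\square
$$

The argument uses only two properties: the logarithm is concave, and $L_i\subseteq U_i$ are prefixes. It therefore applies unchanged to any concave function in each block, with evaluations of those functions counted in place of logarithms, and to any bounds given by a nested pair of prefixes.
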